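\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}

\title{The Exact Range of Finite-Time Moment Bounds for\\ Linear Stochastic Approximation and TD Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear stochastic approximation with Markov noise and a constant step size $\epsilon$, the low moments of the error are of Gaussian size, while the high moments can diverge. Known finite-time bounds cover orders $p\le c/\epsilon$ for a conservative constant $c$. We determine where such bounds end. Each instance has a constant $\kappa^*\in(0,\infty]$, given by a deterministic control problem, with the following properties. (i) On a general state space, Gaussian-size finite-time bounds hold for all $p\le\kappa/\epsilon$ whenever $\kappa<\kappa^*$. Under a standard large deviation condition, they fail whenever $\kappa>\kappa^*$. (ii) For a finite Markov chain with $\kappa^*<\infty$ and an irreducible family of matrices, the bounds hold up to $p=\kappa^*/\epsilon-C$, and the moments are unbounded from $p=\kappa^*/\epsilon+C$ on. Thus only a bounded number of integer moments is left undecided. (iii) For a reducible family with $r$ blocks, the undecided window has width $O(\epsilon^{1/r-1})$, and this order is attained. As an application, $\kappa^*$ is infinite for TD($\lambda$) along a trajectory, but can be finite when the same transitions are sampled independently.
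\end{abstract}

\section{Introduction}

Temporal difference (TD) learning with linear function approximation is a linear recursion whose coefficients are driven by a Markov chain \cite{TVR}. With a constant step size $\epsilon$, its iterates keep fluctuating around their target. The $p$-th moment of the error controls the probability of a large fluctuation, so one wants finite-time bounds for $p$ as large as possible.

Srikant and Ying \cite{SY} obtained such bounds for general linear stochastic approximation without projections. With a mixing time $\tau=O(\log\frac1\epsilon)$, they proved that after a transient the mean-square error is $O(\epsilon\tau)$, and that the $2n$-th moment is at most $(2n-1)!!\,(c\epsilon\tau)^n$ for $n=O(1/(\epsilon\tau))$. They also gave a scalar example in which steady-state moments of order much larger than $1/\epsilon$ are infinite. Sharper bounds followed in \cite{D21,Mou,D22}. The closest to ours are those of Durmus, Moulines, Naumov and Samsonov \cite{D22}. For uniformly ergodic chains they give an $L^p$ error of order $\sqrt{p\epsilon}$, provided that $p\epsilon$ is below a constant obtained from a quadratic Lyapunov function. Recent papers study Gaussian approximation of the steady state \cite{Wang,ZX} and tails under diminishing step sizes \cite{AMZ}. To our knowledge, none of these results identifies the largest admissible order $p$.

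A second line of work fixes $\epsilon$ and applies Kesten's theorem \cite{Kesten} to stochastic gradient descent with independent data \cite{GSZ,DM}. It describes the critical order implicitly, as the root of the moment Lyapunov exponent of a random matrix product. For scalar recursions this root is easily expanded in $\epsilon$, but for noncommuting matrices there is in general no formula to expand. Upper and lower bounds for a diffusion model appear in \cite{JK}.

Our first contribution is to show that the critical order is asymptotic to $\kappa^*/\epsilon$, and that Gaussian-size finite-time bounds hold below it. Here $\kappa^*$ is the stability boundary of a deterministic switched system, which takes over the role of the usual ordinary differential equation (ODE). The upper bound needs no assumption beyond those of \cite{SY}.

Our second and main contribution concerns finite chains. Under a regularity condition, which holds for example for i.i.d.\ noise, we locate the critical order within an additive constant. Without that condition we find the exact worst-case order of the error. For irreducible matrix families, the constant in the Gaussian-size bound does not deteriorate as $p$ approaches the critical order. All results hold for sufficiently small $\epsilon$. Unlike \cite{SY,D22}, we do not make the multiplicative constants explicit.

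Section~\ref{sec:sa} defines $\kappa^*$ and proves the two theorems. Section~\ref{sec:td} treats TD learning, and Section~\ref{sec:conc} concludes. The appendices contain the proofs of the lemmas, examples showing sharpness, and the case $\kappa^*=\infty$.

\section{Linear Stochastic Approximation with Markov Noise}\label{sec:sa}

Let $\{X_k\}$ be a Markov chain with transition kernel $\Gamma$. We study the recursion
\begin{equation}\label{eq:sa}
\Theta_{k+1}=\Theta_k+\epsilon\big(A(X_k)\Theta_k+b(X_k)\big),
\end{equation}
with a deterministic $\Theta_0\in\mathbb R^d$. It is centered so that its target is $0$.

\subsection{Notation, Assumptions, and Key Ideas}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\rho$ for the spectral radius, and $\langle Q,B\rangle=\operatorname{tr}(Q^\top B)$. Let $E_x$ denote expectation given $X_0=x$, and let $\|Y\|_{L^p}=(E_x\|Y\|^p)^{1/p}$. Inequalities involving this norm are asserted for every $x$. Put
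\[
M(x)=I+\epsilon A(x),\qquad \Phi_k=M(X_{k-1})\cdots M(X_0),\qquad S_k=\sum_{j<k}A(X_j).
\]
The positive constants $c$ and $C$ may change from line to line. They depend on the instance, but not on $\epsilon$, $p$, $k$ or the initial conditions. Throughout, $\epsilon$ is smaller than such a constant.

A \emph{dual pair} of a norm $N$ is a pair $(\theta,\ell)$ with $N(\theta)=\ell^\top\theta=1$ and $\ell^\top z\le N(z)$ for all $z$. Every $\theta$ with $N(\theta)=1$ belongs to a dual pair, and the dual pairs form a compact set.

The following assumptions are always in force.
\begin{itemize}
\item \textbf{Assumption 1:} $A$ and $b$ are bounded. There are a matrix $\bar A$ and bounded functions $\hat A,\hat b$ with $\hat A-\Gamma\hat A=A-\bar A$ and $\hat b-\Gamma\hat b=b$.
\item \textbf{Assumption 2:} $\bar A$ is Hurwitz. We let $P>0$ solve $\bar A^\top P+P\bar A=-I$.
\end{itemize}

\begin{remark}
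The assumptions of \cite{SY} imply these: take $\hat A=\sum_{k\ge0}(\Gamma^kA-\bar A)$ and $\hat b=\sum_{k\ge0}\Gamma^kb$. Assumption 1 also holds for every finite irreducible chain, periodic or not, if $A$ and $b$ have stationary means $\bar A$ and $0$.
\end{remark}

For $d\times d$ matrices $Q$ and $B$, define
\[
H_m(Q)=\frac1m\log\sup_xE_xe^{\langle Q,S_m\rangle},\qquad H=\lim_{m\to\infty}H_m,\qquad L(B)=\sup_Q\{\langle Q,B\rangle-H(Q)\}.
\]
By subadditivity, the limit exists and $H\le H_m$. The functions $H_m$ are convex and uniformly Lipschitz. Hence the convergence is locally uniform, the convex set $\cC=\{L<\infty\}$ is bounded, and
\begin{equation}\label{eq:dual}
H(Q)=\sup_{B\in\cC}\{\langle Q,B\rangle-L(B)\}.
\end{equation}
We have $L\ge0$ because $H(0)=0$. Jensen's inequality gives $H(Q)\ge\langle Q,\bar A\rangle$, so $L(\bar A)=0$.

A \emph{control} is a piecewise constant path $B:[0,T]\to\cC$. It determines $G_t$ through $\dot G_t=B_tG_t$ and $G_0=I$. For $\kappa>0$, set
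\begin{equation}\label{eq:chi}
\chi(\kappa)=\lim_{T\to\infty}\frac1T\sup_B\Big\{\log\|G_T\|-\frac1\kappa\int_0^TL(B_t)\,dt\Big\},\qquad
\kappa^*=\sup\{\kappa:\chi(\kappa)<0\}.
\end{equation}
This limit also exists by subadditivity.

The motivation for \eqref{eq:chi} comes from large deviations in averaging \cite{FW}. Over $T/\epsilon$ steps, the local averages of $A(X_k)$ follow a control with probability roughly $\exp(-\epsilon^{-1}\int L)$. On that event, $\|\Phi_{T/\epsilon}\|^{\kappa/\epsilon}$ is roughly $\exp(\epsilon^{-1}\kappa\log\|G_T\|)$. The moment of order $\kappa/\epsilon$ should therefore be governed by the stability of the switched system
\[
\dot\theta=\big(B_t-\kappa^{-1}L(B_t)I\big)\theta .
\]
A related link between moments and switched systems, for a fixed matrix law and $p\to\infty$, is given in \cite{OM}.

This heuristic neglects factors $e^{o(1/\epsilon)}$, which matter when the critical order is wanted within $O(1)$. Three ideas give the required accuracy. First, we use an extremal norm of the switched system as the Lyapunov function. This norm need not be smooth, and convexity bounds it only from below. Second, a change of variables replaces $p$-th powers of the product by $-(p+d)$-th powers of its inverse, so that convexity gives upper bounds as well. This duality is known in the theory of random matrix products; see \cite{Van}. Third, we cut the chain at its returns to one state, which avoids any mixing error.

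We use two published results.
\begin{itemize}
\item \textbf{Berger--Wang theorem} \cite{BW}. For a bounded set of matrices, $\lim_n\sup\|\Pi\|^{1/n}=\limsup_n\sup\rho(\Pi)^{1/n}$, where $\Pi$ ranges over products of $n$ matrices from the set.
\item \textbf{Barabanov's theorem} \cite{Bar}; see also \cite{Wirth} and \cite[Theorem 1]{CGM}. Let $\cM$ be a compact convex set of matrices that is \emph{irreducible}, meaning that its only common invariant subspaces are $\{0\}$ and $\mathbb R^d$. Suppose that the maximal exponential growth rate of $\dot\theta\in\cM\theta$ is zero. Then some norm is nonincreasing along all solutions, and is constant along at least one solution from each initial point.
\end{itemize}
The growth rate is the same for measurable and for piecewise constant switching, by density.

\subsection{Finite-Time Bounds on a General State Space}

We begin with two lemmas, proved in Appendices~\ref{app:low} and~\ref{app:sign}. The first is essentially the known bound \cite{D22}. We include a short proof under our assumptions.

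\begin{lemma}\label{lem:low}
There is $\kappa_0>0$ such that, for $2\le p\le\kappa_0/\epsilon$ and all $k\ge0$,
\begin{equation}\label{eq:gauss}
\|\Phi_k\|_{L^p}\le Ce^{-c\epsilon k},\qquad
\|\Theta_k\|_{L^p}\le C\big(e^{-c\epsilon k}\|\Theta_0\|+\sqrt{p\epsilon}\big).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:sign}
We have $\kappa^*>0$ and $\chi<0$ on $(0,\kappa^*)$. If $\kappa^*<\infty$, then $\chi(\kappa^*)=0$ and $\chi>0$ on $(\kappa^*,\infty)$. Moreover,
\begin{equation}\label{eq:ratio}
\kappa^*=\inf\Big\{\frac{\int_0^TL(B_t)\,dt}{\log\rho(G_T)}:\ B\text{ is a control with }\rho(G_T)>1\Big\}.
\end{equation}
\end{lemma}

Thus $\kappa^*$ is the smallest large deviation cost per unit of logarithmic growth. When $d=1$, \eqref{eq:dual} gives $\chi(\kappa)=H(\kappa)/\kappa$, so a finite $\kappa^*$ is the positive root of $H$.

The converse part of our first theorem uses the large deviation lower bound
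\begin{equation}\label{eq:ld}
\liminf_{m\to\infty}\frac1m\log\inf_x{\Pr}_x\big(\|S_m/m-B\|<\delta\big)\ge-L(B)\qquad(B\in\cC,\ \delta>0).
\end{equation}
It holds for bounded i.i.d.\ noise and for finite irreducible chains \cite[Theorems 2.2.30 and 3.1.2]{DZ}. We say that \emph{the $p$-th moment diverges} if, for each $x$, we have $\sup_kE_x\|\Theta_k\|^p=\infty$ for all $\Theta_0$ outside a proper affine subspace.

\begin{theorem}\label{thm:general}
Fix $\kappa>0$, and allow all constants to depend on $\kappa$.
\begin{itemize}
\item[(a)] If $\kappa<\kappa^*$, then \eqref{eq:gauss} holds for all $2\le p\le\kappa/\epsilon$ and all $k\ge0$.
\item[(b)] If $\kappa>\kappa^*$ and \eqref{eq:ld} holds, then the $p$-th moment diverges for all $p\ge\kappa/\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Choose $0<a<-\chi(\kappa)$. Then
\[
N_0(\theta)=\sup_{T\ge0,\,B}\ \exp\Big(aT-\frac1\kappa\int_0^TL(B_t)\,dt\Big)\|G_T\theta\|
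\]
is finite and is a norm. For a dual pair of $N_0$ and $B\in\cC$, concatenating controls gives
\[
\ell^\top e^{tB}\theta\le N_0(e^{tB}\theta)\le e^{t(L(B)/\kappa-a)}.
\]
Differentiating at $t=0$ and using \eqref{eq:dual}, we get $H(\kappa\ell\theta^\top)\le-\kappa a$.

Approximate $N_0$, uniformly on the sphere, by norms that are smooth away from $0$. Every limit point of their dual pairs is a dual pair of $N_0$. So we can fix one such norm $N$, and then an integer $m$, with $H_m(\kappa\ell\theta^\top)\le-\kappa a/2$ on all dual pairs of $N$. Let $p=\kappa/\epsilon$, $N(\theta)=1$ and $\ell=\nabla N(\theta)$. Taylor's theorem gives
\[
p\log N(\Phi_m\theta)=\kappa\,\ell^\top S_m\theta+O(\epsilon),
\]
uniformly in $\theta$ and in the sample path. Hence $E_xN(\Phi_m\theta)^p\le e^{-\kappa am/4}$, and iteration yields $\|\Phi_k\|_{L^p}\le Ce^{-c\epsilon k}$.

Unrolling \eqref{eq:sa} and applying Minkowski's inequality now gives $\|\Theta_k\|_{L^p}\le C(e^{-c\epsilon k}\|\Theta_0\|+1)$. Both bounds pass to smaller $p$. This proves \eqref{eq:gauss} when $p\epsilon\ge\kappa_0$, and Lemma~\ref{lem:low} covers the remaining orders.

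(b) By \eqref{eq:ratio}, there is a control with $\kappa\log\rho(G_T)>\int L$. Split $\mathbb R^d=V\oplus V'$ into $G_T$-invariant subspaces, where $V$ corresponds to the eigenvalues of maximal modulus. Choose $\rho_1<\rho(G_T)$ larger than all other moduli and such that $\kappa\log\rho_1>\int L$. In suitable norms $|\cdot|$, the matrix $G_T$ stretches every nonzero vector of $V$ by more than $\rho_1$, and every nonzero vector of $V'$ by less. Every matrix close enough to $G_T$ therefore preserves the cone $\{v+v':|v'|\le|v|\}$, and multiplies $|v|$ by at least $\rho_1$ on it.

Fix a small $\delta$ and then a large $m$. Divide $n=m\lfloor T/(\epsilon m)\rfloor$ steps into blocks of length $m$. Require the average of $A(X_k)$ over block $j$ to be within $\delta$ of $B_{\epsilon mj}$. By \eqref{eq:ld} and the Markov property, this event has probability at least $\exp(-\epsilon^{-1}(\int L+2\delta T))$ from every initial state. On it, Gronwall's inequality gives $\|\Phi_n-G_T\|\le C\delta+o(1)$ as $\epsilon\to0$. Repeating the event $j$ times, we obtain
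\[
E_x\|\Phi_{jn}\|^{\kappa/\epsilon}\ge c^{\kappa/\epsilon}\exp\Big(\frac j\epsilon\Big[\kappa\log\rho_1-\int L-2\delta T\Big]\Big)\longrightarrow\infty .
\]
So for $p\ge\kappa/\epsilon$, the subspace $\{\theta:\sup_kE_x\|\Phi_k\theta\|^p<\infty\}$ is proper. Any two initial points with bounded $p$-th moments differ by an element of this subspace.
\end{proof}

\subsection{Finite-Time Bounds up to the Critical Order}\label{sec:finite}

Now let the chain be finite and irreducible. Walks and cycles refer to its graph of positive transitions, and the sum of a function along a walk omits the last vertex. Let $e^{-\bar L}$ be the smallest positive transition probability.

Let $h(Q)$ be the largest average of $\langle Q,A\rangle$ over a simple cycle. Every walk decomposes into simple cycles and a path of bounded length, and the chain can repeat any cycle. Hence $h-\bar L\le H\le h$. It follows that $\cC$ is the convex hull of the cycle averages of $A$, and that $L\le\bar L$ on $\cC$.

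Choose a basis in which all matrices of $\cC$ are block upper triangular, with $r$ diagonal blocks that each form an irreducible family. This changes only the constants. Call the instance \emph{regular} if the basis can be chosen so that every $A(x)$ has the same block triangular form. Regularity is automatic when $r=1$. It also holds when all $\Gamma(x,x)>0$, as for i.i.d.\ noise, since then $A(x)\in\cC$. Define
\[
\omega=\begin{cases}\epsilon&\text{if the instance is regular},\\ \epsilon^{1/r}&\text{otherwise.}\end{cases}
\]

Let $A^1,\dots,A^r$ be the diagonal blocks of $A$, and let $A^0=A^1\oplus\dots\oplus A^r$. Since $\bar A\in\cC$, each $A^i$ has a Hurwitz mean. It therefore has its own critical constant $\kappa_i^*$.

For a two-sided stationary chain, the series
\[
\Theta_\infty=\epsilon\sum_{j\ge1}M(X_{-1})\cdots M(X_{-j+1})\,b(X_{-j})
\]
converges in $L^2$ by Lemma~\ref{lem:low}, and $(X_0,\Theta_\infty)$ has the steady-state law. The partial sums are distributed as the iterates started at $0$. By Fatou's lemma, our upper bounds therefore apply to $\Theta_\infty$ too.

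The main theorem rests on three lemmas, proved in Appendices~\ref{app:crit}--\ref{app:transfer}. The first shows that at the critical order the growth rate per step is $O(\epsilon^2)$, and not merely $o(\epsilon)$. The second separates the blocks. The third passes from products to iterates without the factor $1/\delta$ that Minkowski's inequality would produce.

\begin{lemma}\label{lem:crit}
Suppose that $r=1$ and $\kappa^*<\infty$, and let $p=\kappa^*/\epsilon$. For all $k\ge0$ and all $\theta$,
\[
\|\Phi_k\|_{L^p}\le Ce^{C\epsilon^2k},\qquad \|\Phi_k\theta\|_{L^p}\ge c\,e^{-C\epsilon^2k}\|\theta\|.
\]
\end{lemma}

\begin{lemma}\label{lem:block}
We have $\kappa^*=\min_i\kappa_i^*$. For each $\eta\in[\omega,1]$, there are matrices $K(x)$ with $\|K(x)\|\le C$ and $\|K(x)^{-1}\|\le C\eta^{1-r}$ such that, whenever $\Gamma(x,y)>0$,
\[
\big\|K(y)M(x)K(x)^{-1}-(I+\epsilon A^0(x))\big\|\le C\epsilon\eta .
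\]
The constants do not depend on $\eta$.
\end{lemma}

\begin{lemma}\label{lem:transfer}
Fix $C_1\ge1$. Let $Y_{k+1}=\tilde M(X_k,X_{k+1})Y_k+\epsilon\tilde b(X_k,X_{k+1})$, where $\|\tilde M\|\le1+C_1\epsilon$ and $\|\tilde b\|\le C_1$. Let $\tilde\Phi_k$ be the product of the first $k$ matrices. Suppose that $1/(C_1\epsilon)\le q\le p\le C_1/\epsilon$, that $1/p\le\delta\le1$, and that for all $k$,
\[
\|\tilde\Phi_k\|_{L^q}\le C_1e^{-\epsilon k/C_1},\qquad \|\tilde\Phi_k\|_{L^p}\le C_1e^{-\delta\epsilon k}.
\]
Then $\|Y_k\|_{L^p}\le C(e^{-c\delta\epsilon k}\|Y_0\|+1)$, where $c$ and $C$ depend only on $C_1$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let the chain be finite and irreducible, and let $\kappa^*<\infty$. For $p\ge2$, write $\Delta=1-p\epsilon/\kappa^*$. There is a constant $C_0$ with the following properties.
\begin{itemize}
\item[(a)] If $\Delta\ge C_0\omega$, then for all $k\ge0$,
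\begin{equation}\label{eq:main}
\|\Theta_k\|_{L^p}\le\frac{C}{\Delta^{r-1}}\Big(e^{-c\Delta\epsilon k}\|\Theta_0\|+\sqrt{p\epsilon}\Big).
\end{equation}
\item[(b)] If $\Delta\le-C_0\omega$, then the $p$-th moment diverges.
\item[(c)] If $\Delta\le-C_0\omega$, then also $E\|\Theta_\infty\|^p=\infty$, provided that for some $x$ the law of $\Theta_\infty$ given $X_0=x$ is not carried by an affine hyperplane. This proviso holds whenever $r=1$ and $b$ has a nonzero sum along some cycle.
\end{itemize}
\end{theorem}

\begin{proof}
Put $p_*=\kappa^*/\epsilon$ and $q=\kappa_0/\epsilon$, where $\kappa_0<\kappa^*$ is such that Lemma~\ref{lem:low} applies to both $A$ and $A^0$. Let $\Psi_k$ be the analogue of $\Phi_k$ for $A^0$. Write $\mathbb R^d=V\oplus V'$, where $V$ collects the blocks with $\kappa_i^*=\kappa^*$ and $V'$ collects the others. Apply Lemma~\ref{lem:crit} to the former and Theorem~\ref{thm:general}(a) to the latter. For $\theta\in V$ and $\theta'\in V'$, this gives
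\begin{equation}\label{eq:three}
\begin{gathered}
\|\Psi_k\|_{L^{p_*}}\le Ce^{C\epsilon^2k},\\
\|\Psi_k\theta\|_{L^{p_*}}\ge ce^{-C\epsilon^2k}\|\theta\|,\qquad
\|\Psi_k\theta'\|_{L^{p_*}}\le Ce^{-c\epsilon k}\|\theta'\|.
\end{gathered}
\end{equation}

For $\eta\in[\omega,1]$, let $\tilde\Phi_k=K(X_k)\Phi_kK(X_0)^{-1}$. Telescope the difference of the two products, and use Lemma~\ref{lem:block} and the Markov property. For every $s\ge1$,
\begin{equation}\label{eq:duhamel}
\|\tilde\Phi_k-\Psi_k\|_{L^s}\le C\epsilon\eta\sum_{j<k}\Big(\max_x\|\Psi_{k-j-1}\|_{L^s}\Big)\|\tilde\Phi_j\|_{L^s}.
\end{equation}
For $|\gamma|\le1$, the discrete Gronwall inequality then gives
\begin{equation}\label{eq:perturb}
\|\Psi_k\|_{L^s}\le Ce^{\gamma k}\ \ \forall k\quad\Longrightarrow\quad\|\tilde\Phi_k\|_{L^s}\le Ce^{(\gamma+C\epsilon\eta)k}\ \ \forall k.
\end{equation}

(a) By Lemma~\ref{lem:low}, we may assume that $p\ge q$. Define $t$ by $1/p=t/q+(1-t)/p_*$. Then $t\ge q(1/p-1/p_*)\ge\Delta\kappa_0/\kappa^*$. By H\"older's inequality,
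\[
\|\Psi_k\|_{L^p}\le\|\Psi_k\|_{L^q}^t\|\Psi_k\|_{L^{p_*}}^{1-t}\le Ce^{(-c\Delta+C\epsilon)\epsilon k}.
\]
Take $\eta=c'\Delta$ with a small constant $c'$, and then take $C_0$ large, so that in particular $\eta\ge\omega$. By \eqref{eq:perturb},
\[
\|\tilde\Phi_k\|_{L^p}\le Ce^{-c\Delta\epsilon k},\qquad\|\tilde\Phi_k\|_{L^q}\le Ce^{-c\epsilon k}.
\]
Also $c\Delta p\ge cC_0\kappa_0\ge1$. So Lemma~\ref{lem:transfer} applies to $Y_k=K(X_k)\Theta_k$ with $\delta=c\Delta$. Since $\|\Theta_k\|\le C\Delta^{1-r}\|Y_k\|$ and $p\epsilon\ge\kappa_0$, we obtain \eqref{eq:main}.

(b) Take $\eta=\omega$ and $m=\lfloor a/(\epsilon\omega)\rfloor$, where $a\in(0,1]$ is a constant chosen below. By \eqref{eq:three}--\eqref{eq:perturb}, $\|\tilde\Phi_m-\Psi_m\|_{L^{p_*}}\le C_2a$. Fix a unit vector $\theta\in V$. Let $u_j$ and $u_j'$ be the $L^{p_*}$ norms of the components of $\tilde\Phi_{jm}\theta$ in $V$ and $V'$. Conditioning at time $jm$ and using \eqref{eq:three}, we get
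\[
u_{j+1}\ge c_2u_j-C_2a(u_j+u_j'),\qquad u_{j+1}'\le Ce^{-c\epsilon m}u_j'+C_2a(u_j+u_j').
\]
Here $c_2\le1\le C_2$ do not depend on $a$. Choose $a=c_2/(8C_2)$. Since $\epsilon m\to\infty$ as $\epsilon\to0$, we have $Ce^{-c\epsilon m}\le c_2/4$. By induction, $u_j'\le u_j$ and $u_{j+1}\ge c_2u_j/2$. Hence, along multiples $k$ of $m$,
\[
\|\Phi_k\|_{L^{p_*}}\ge c\,\omega^{r-1}e^{-C\epsilon\omega k}.
\]

It suffices to treat $p=p_*(1+C_0\omega)$. Define $t$ by $1/p_*=t/q+(1-t)/p$. Then $t\ge q(1/p_*-1/p)\ge\kappa_0C_0\omega/(2\kappa^*)$. H\"older's inequality and Lemma~\ref{lem:low} give, for the same $k$,
\[
\|\Phi_k\|_{L^p}^{1-t}\ge\|\Phi_k\|_{L^{p_*}}\|\Phi_k\|_{L^q}^{-t}\ge c\,\omega^{r-1}e^{(ct-C\omega)\epsilon k}.
\]
For $C_0$ large, the right side tends to infinity. We conclude as in Theorem~\ref{thm:general}(b).

(c) Suppose that $E\|\Theta_\infty\|^p<\infty$. Given $X_0=x$, draw two independent initial points from the conditional steady-state law, and call their difference $\Xi$. Drive both with the same chain. Stationarity gives $\sup_kE_x\|\Phi_k\Xi\|^p<\infty$. Under the proviso, $F\mapsto(E\|F\Xi\|^p)^{1/p}$ is a norm on matrices. Since $\Xi$ is independent of $\Phi_k$, it follows that $\sup_kE_x\|\Phi_k\|^p<\infty$. This contradicts the proof of (b).

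Now let $r=1$, and let $b$ have a nonzero cycle sum. Let $V_x$ be the span of the differences of points in the support of $\Theta_\infty$ given $X_0=x$. Stationarity implies $M(x)V_x\subseteq V_y$ whenever $\Gamma(x,y)>0$. So all $V_x$ have the same dimension, and we must show that it is $d$.

Suppose that the dimension lies strictly between $0$ and $d$ along a sequence $\epsilon\to0$. Fix $x$, and pass to a subsequence along which $V_x$ converges. The space $V_x$ is invariant under the product $\Phi_w$ along any closed walk $w$ at $x$. Its limit is therefore invariant under $\lim(\Phi_w-I)/\epsilon$, which is the sum of $A$ along $w$. Every cycle sum is a difference of two such sums. This contradicts $r=1$.

If the dimension is $0$, then $\Theta_\infty=g(X_0)$, and $g=O(\sqrt\epsilon)$ by Lemma~\ref{lem:low}. Summing $g(y)-g(x)=\epsilon(A(x)g(x)+b(x))$ around a cycle shows that every cycle sum of $b$ is $O(\sqrt\epsilon)$. This is false for small $\epsilon$.
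\end{proof}

\begin{remark}
For regular instances, the critical order is $\kappa^*/\epsilon+O(1)$. If $r=1$, take $p=2n$ in \eqref{eq:main} and use $(2n-1)!!\ge(n/e)^n$. This gives
\[
E\|\Theta_k\|^{2n}\le(2n-1)!!\,(C\epsilon)^n\qquad\text{for all }2n\le\kappa^*/\epsilon-C_0\kappa^*,
\]
once $k\ge C(\Delta\epsilon)^{-1}\log(2+\|\Theta_0\|^2/(n\epsilon))$. This is the bound of \cite{SY} without the factor $\tau$, on a range of $n$ that cannot be extended by more than a constant.
\end{remark}

Appendix~\ref{app:examples} shows that neither value of $\omega$ can be improved in order, and that the factor $\Delta^{1-r}$ is needed. Appendix~\ref{app:infinite} shows that for regular instances with $\kappa^*=\infty$, moments stay bounded up to order $c/\epsilon^2$.

\section{TD Learning}\label{sec:td}

Let $\{Z_k\}$ be the finite, irreducible and aperiodic chain generated by a fixed policy. Let $\alpha\in[0,1)$ be the discount factor, and let the feature vectors $\phi(i)$ span $\mathbb R^d$. After centering at its fixed point, TD($\lambda$) has the form \eqref{eq:sa} with
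\[
A(X_k)=\varphi_k\big(\alpha\phi(Z_{k+1})-\phi(Z_k)\big)^\top,\qquad\varphi_k=\alpha\lambda\varphi_{k-1}+\phi(Z_k).
\]
Here $X_k=(Z_k,Z_{k+1},\varphi_k)$, and the trace lies in the ball of radius $\max_i\|\phi(i)\|/(1-\alpha\lambda)$. Our assumptions follow from the verification in \cite[Section 3]{SY}.

\subsection{TD(0) with Independent Transitions}

Suppose that the pairs $(Z_k,Z_{k+1})$ are replaced by independent draws from their stationary law. This leaves the ODE unchanged. The instance is regular, so if $\kappa^*<\infty$, Theorem~\ref{thm:main} locates the critical order within $O(1)$ in every dimension.

For example, take two states with features $1$ and $2$, all transition probabilities equal to $1/2$, and $\alpha=3/4$. Then $A$ is uniform on $\{\frac12,-\frac14,-1,-\frac52\}$, and $\kappa^*\approx2.43$ is the positive root of
\[
e^{\kappa/2}+e^{-\kappa/4}+e^{-\kappa}+e^{-5\kappa/2}=4 .
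\]
Unless all temporal differences vanish at the fixed point, the steady-state moments of order at least $\kappa^*/\epsilon+C$ are infinite.

\subsection{TD($\lambda$) along a Trajectory}

Along a trajectory, $\kappa^*=\infty$. The reason is a pathwise cancellation of the kind used by Schapire and Warmuth \cite{SW}. Fix a unit vector $\theta$ and put $e_k=\theta^\top\varphi_k$. For $k\ge1$,
\[
\theta^\top A(X_k)\theta=\alpha e_ke_{k+1}+\alpha\lambda e_{k-1}e_k-(1+\alpha^2\lambda)e_k^2 .
\]
Using $2uv\le u^2+v^2$, we obtain
\[
\theta^\top S_m\theta\le C-(1-\alpha)(1-\alpha\lambda)\sum_{k<m}e_k^2\le C .
\]
Hence $H(s\theta\theta^\top)\le0$ for all $s\ge0$. By \eqref{eq:dual}, this forces $\theta^\top B\theta\le0$ for all $B\in\cC$. Every control therefore has $\|G_T\|\le1$, and \eqref{eq:ratio} gives $\kappa^*=\infty$.

By Theorem~\ref{thm:general}, the bounds \eqref{eq:gauss} hold for $p\le\kappa/\epsilon$ with $\kappa$ arbitrarily large. Thus two sampling schemes with the same ODE can have different critical constants, and independent sampling can be the worse one.

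\section{Conclusions}\label{sec:conc}

Low moments of linear stochastic approximation are governed by its ODE, and moments of order $1/\epsilon$ by a switched system in which departures from $\bar A$ are charged at their large deviation rate. The stability boundary of that system gives the range of the finite-time bounds, within an additive constant for regular instances on finite chains. We have not obtained this additive accuracy on general state spaces. We also give no algorithm for $\kappa^*$, which is defined through a quantity of joint spectral radius type and may be hard to compute.

\appendix

\section{Proof of Lemma \ref{lem:low}}\label{app:low}

We use the Poisson equation method \cite{BMP}. Let $g(\theta,x)=\hat A(x)\theta+\hat b(x)$, and put
\[
U_k=\Theta_k+\epsilon g(\Theta_k,X_k),\qquad
\xi_{k+1}=g(\Theta_k,X_{k+1})-E[g(\Theta_k,X_{k+1})\mid X_0,\dots,X_k].
\]
Then $\|\Theta_k\|\le C(\|U_k\|+\epsilon)$ and $\|U_k\|\le C(\|\Theta_k\|+\epsilon)$. By Assumption 1,
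\[
U_{k+1}=(I+\epsilon\bar A)U_k+\epsilon\xi_{k+1}+\epsilon^2\zeta_{k+1},\qquad\|\xi_{k+1}\|+\|\zeta_{k+1}\|\le C(\|U_k\|+1).
\]

For $p\ge2$ and bounded random vectors with $E[\xi\mid Y]=0$, we have the standard inequality (cf.\ \cite{Pin})
\[
\|Y+\xi\|_{L^p}^2\le\|Y\|_{L^p}^2+(p-1)\|\xi\|_{L^p}^2 .
\]
Indeed, $f(t)=E\|Y+t\xi\|^p$ satisfies $f'(0)=0$. H\"older's inequality gives $f''\le p(p-1)f^{1-2/p}\|\xi\|_{L^p}^2$, and so $(f^{2/p})''\le2(p-1)\|\xi\|_{L^p}^2$.

Put $u_k=\|P^{1/2}U_k\|_{L^p}$. The Lyapunov equation and the last inequality give
\[
u_{k+1}\le\big[(1-c\epsilon)u_k^2+Cp\epsilon^2(u_k+1)^2\big]^{1/2}+C\epsilon^2(u_k+1).
\]
If $p\epsilon\le\kappa_0$ with $\kappa_0$ small, squaring yields $u_{k+1}^2\le(1-c\epsilon/2)u_k^2+Cp\epsilon^2$. Iteration proves the bound on $\Theta_k$. For the bound on $\Phi_k$, take $b=0$, scale $\Theta_0$ to infinity, and sum over a basis. \qed

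\section{Proof of Lemma \ref{lem:sign}}\label{app:sign}

Assumption 1 gives $\|E_xS_m-m\bar A\|\le C$. By Hoeffding's lemma,
\[
H(Q)\le H_m(Q)\le\langle Q,\bar A\rangle+C\|Q\|/m+Cm\|Q\|^2\qquad\text{for every }m.
\]
So $H(Q)\le\langle Q,\bar A\rangle+o(\|Q\|)$ as $Q\to0$. For small $\kappa$, all $B\in\cC$, and all $\theta$ with $\theta^\top P\theta=1$, it follows that
\[
\theta^\top PB\theta-L(B)/\kappa\le H(\kappa P\theta\theta^\top)/\kappa\le-c .
\]
Integrating along a control shows that $\chi(\kappa)\le-c$.

As a function of $1/\kappa$, $\chi$ is finite, convex and nonincreasing, and we have just seen that it is eventually negative. It is therefore continuous and has at most one zero. This proves the claims about its sign.

If a control satisfies $\kappa\log\rho(G_T)>\int L$, then repeating it periodically shows that $\chi(\kappa)>0$. Conversely, suppose that $\chi(\kappa)>0$. Apply the Berger--Wang theorem to the set of matrices $\exp(-\kappa^{-1}\int_0^1L)\,G_1$. Some product of them has spectral radius greater than $1$, and this gives such a control. Hence \eqref{eq:ratio} holds. \qed

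\section{Proof of Lemma \ref{lem:crit}}\label{app:crit}

\subsection{The Extremal Norm}

The set $\cM=\{B-sI/\kappa^*:B\in\cC,\ L(B)\le s\le\bar L\}$ is compact, convex and irreducible. Its growth rate is $\chi(\kappa^*)=0$. Let $N$ be the norm from Barabanov's theorem. We claim that
\begin{itemize}
\item[(N1)] $H(\kappa^*\ell\theta^\top)\le0$ for every dual pair;
\item[(N2)] every $\theta$ with $N(\theta)=1$ belongs to a dual pair for which equality holds.
\end{itemize}
For (N1), differentiate $\ell^\top e^{tD}\theta\le1$ at $t=0$ for $D\in\cM$, and use \eqref{eq:dual}.

For (N2), take a solution $\theta_t$ from $\theta$ with $N(\theta_t)=1$, and take dual pairs $(\theta_t,\ell_t)$. Then $\ell_t^\top(\theta_t-\theta)\ge0$. By convexity of $\cM$, we have $(\theta_t-\theta)/t=D_t\theta+O(t)$ for some $D_t\in\cM$. Along a subsequence $t\to0$, we obtain a dual pair $(\theta,\ell)$ and $D\in\cM$ with $\ell^\top D\theta\ge0$. Now \eqref{eq:dual} gives $H(\kappa^*\ell\theta^\top)\ge0$.

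\subsection{Excursions}

Fix a state $o$ and let $\sigma=\min\{j\ge1:X_j=o\}$. For a dual pair, put
\[
F_n=\kappa^*\ell^\top S_n\theta,\qquad \mathsf T(x,y)=e^{\kappa^*\ell^\top A(x)\theta}\,\Gamma(x,y).
\]
By (N1), $\rho(\mathsf T)=e^{H(\kappa^*\ell\theta^\top)}\le1$. Let $\mathsf T_o$ be $\mathsf T$ with column $o$ set to zero. Since $\mathsf T$ is an irreducible nonnegative matrix, $\rho(\mathsf T_o)<\rho(\mathsf T)$. By compactness of the set of dual pairs,
\begin{equation}\label{eq:taboo}
E_x[e^{F_n};\sigma>n]=(\mathsf T_o^n\mathbf 1)(x)\le Ce^{-cn},\qquad\text{and hence}\qquad E_o[\sigma^2e^{F_\sigma}]\le C,
\end{equation}
uniformly over dual pairs.

Let $\psi>0$ be the Perron vector of $\mathsf T$. Then $e^{F_n}\psi(X_n)$ is a supermartingale, and it is a martingale for the pairs in (N2). Stop it at $\sigma\wedge n$ and let $n\to\infty$, using \eqref{eq:taboo}. This gives
\begin{equation}\label{eq:one}
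E_oe^{F_\sigma}\le1,\qquad\text{with equality for the pairs in (N2).}
\end{equation}

For $n\le\epsilon^{-1/2}$, we have $\Phi_n^{\pm1}=I\pm\epsilon S_n+O(\epsilon^2n^2)$ and $\det\Phi_n=1+O(\epsilon n)$. The inequality $N(z)\ge\ell^\top z$ therefore yields both
\begin{align}
N(\Phi_n\theta)^p&\ge e^{F_n}(1-C\epsilon n^2),\label{eq:forward}\\
|\det\Phi_n|^{-1}N(\Phi_n^{-1}\theta)^{-p-d}&\le e^{F_n}(1+C\epsilon n^2).\label{eq:backward}
\end{align}
If we take $C\ge1$, then \eqref{eq:forward} also holds for $n>\epsilon^{-1/2}$, since its right side is negative there.

\subsection{The Upper Bound}

For a walk $w=(x_0,\dots,x_n)$, put $\Gamma(w)=\prod_{j<n}\Gamma(x_j,x_{j+1})$ and $\Phi_w=M(x_{n-1})\cdots M(x_0)$. For a set $\cW$ of walks, define
\[
J(\cW)=\sup_{N(\theta)=1}\ \sum_{w\in\cW}\Gamma(w)\,|\det\Phi_w|^{-1}N(\Phi_w^{-1}\theta)^{-p-d}.
\]
This function is monotone and countably subadditive. Let $\cW\cW'$ denote the set of admissible concatenations. Since $\Phi_{ww'}^{-1}=\Phi_w^{-1}\Phi_{w'}^{-1}$, summing first over $w$ and using homogeneity shows that $J(\cW\cW')\le J(\cW)J(\cW')$.

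We next show that
\begin{equation}\label{eq:J}
\sum_{w\in\cW}\Gamma(w)\|\Phi_w\|^p\le C^pJ(\cW).
\end{equation}
Let $g$ be positive, continuous and homogeneous of degree $-d$. Its integral over the Euclidean unit sphere is $d\cdot\operatorname{vol}\{g\ge1\}$. Replacing $g$ by $g\circ\Phi^{-1}$ therefore multiplies this integral by $|\det\Phi|$. Apply this to $g(\theta)=N(\Phi\theta)^pN(\theta)^{-p-d}$, and let $\nu$ be the probability measure on the sphere with density proportional to $N^{-d}$. We obtain
\[
\int\Big(\frac{N(\Phi\theta)}{N(\theta)}\Big)^pd\nu=|\det\Phi|^{-1}\int\Big(\frac{N(\Phi^{-1}\theta)}{N(\theta)}\Big)^{-p-d}d\nu .
\]
The map $\Phi\mapsto\int N(\Phi\theta)/N(\theta)\,d\nu$ is a norm on matrices. So by Jensen's inequality, the left side is at least $(c\|\Phi\|)^p$. Summing over walks proves \eqref{eq:J}.

Let $\cW_n$ be the set of all walks of length $n$. Let $\cU_n\subseteq\cW_n$ consist of those with $x_1,\dots,x_n\ne o$, and put $\cU=\bigcup_{n\ge0}\cU_n$. By \eqref{eq:taboo} and \eqref{eq:backward}, we have $J(\cW_1)\le C$, and $J(\cU_n)\le Ce^{-cn}$ for $n\le\epsilon^{-1/2}$. In particular, $J(\cU_m)\le1/2$ for some $m$ independent of $\epsilon$. Since $\cU_{n+m}\subseteq\cU_n\cU_m$, the bound $J(\cU_n)\le Ce^{-cn}$ extends to all $n$, with new constants. Hence $J(\cU)\le C$.

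Let $\cE$ be the set of walks from $o$ that end at their first return to $o$. Those of length $n$ belong to $\cU_{n-1}\cW_1$. We use this fact for $n>\epsilon^{-1/2}$, and \eqref{eq:backward} for smaller $n$. By \eqref{eq:taboo} and \eqref{eq:one},
\[
J(\cE)\le\sup_{(\theta,\ell)}E_o\big[e^{F_\sigma}(1+C\epsilon\sigma^2)\big]+Ce^{-c/\sqrt\epsilon}\le1+C\epsilon .
\]
Every walk of length $k$ lies in $\cU$, or in $\cU\cW_1\cE^j\cU$ for some $0\le j<k$. Therefore
\[
J(\cW_k)\le C(k+1)(1+C\epsilon)^k\le C\epsilon^{-1}e^{C\epsilon k}.
\]
Apply \eqref{eq:J} and take $p$-th roots. Since $p=\kappa^*/\epsilon$, the factor $\epsilon^{-1/p}$ is bounded, and the upper bound follows.

\subsection{The Lower Bound}

Use the dual pairs from (N2). By \eqref{eq:taboo}--\eqref{eq:forward} and homogeneity,
\[
E_oN(\Phi_\sigma\theta)^p\ge(1-C\epsilon)N(\theta)^p\qquad\text{for all }\theta.
\]
Define $v(\theta,o)=N(\theta)^p$, and $v(\theta,x)=E_xN(\Phi_\sigma\theta)^p$ for $x\ne o$. Then for every $x$,
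\[
E_xv(\Phi_1\theta,X_1)=E_xN(\Phi_\sigma\theta)^p\ge(1-C\epsilon)v(\theta,x).
\]
Applying \eqref{eq:J} to $\cU\cW_1$ gives $v(\theta,x)\le C^p\|\theta\|^p$. Keeping only a shortest walk from $x$ to $o$ gives $v(\theta,x)\ge c^p\|\theta\|^p$. Hence
\[
C^pE_x\|\Phi_k\theta\|^p\ge E_xv(\Phi_k\theta,X_k)\ge(1-C\epsilon)^kc^p\|\theta\|^p .
\]
Taking $p$-th roots completes the proof. \qed

\section{Proof of Lemma \ref{lem:block}}\label{app:block}

The function $H$ of $A^i$ is the restriction of the function $H$ of $A$ to matrices supported on the $i$-th diagonal block. By convex duality, the rate function of $A^i$ is $B'\mapsto\min\{L(B):B_{ii}=B'\}$. Its exponent $\chi_i$ is therefore obtained by replacing $G_T$ in \eqref{eq:chi} with its $i$-th diagonal block. Thus $\chi\ge\max_i\chi_i$.

By variation of constants, each off-diagonal block of $G_T$ is a finite sum of at most $(r-1)$-fold integrals. The integrands are products of bounded matrices and of diagonal-block propagators over consecutive time intervals. The cost is additive over these intervals, and integration contributes only a polynomial factor in $T$. So $\chi=\max_i\chi_i$, and $\kappa^*=\min_i\kappa_i^*$.

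Let $A^-$ be the strictly lower block triangular part of $A$. Its sum along every closed walk is zero. Hence its sum $R(y)$ along a walk from a fixed state to $y$ does not depend on the walk, and $A^-(x)=R(y)-R(x)$ whenever $\Gamma(x,y)>0$. For such $x$ and $y$,
\[
(I-\epsilon R(y))\,M(x)\,(I-\epsilon R(x))^{-1}=I+\epsilon\big(A(x)-A^-(x)\big)+O(\epsilon^2).
\]
In the regular case $R=0$, and the remainder is absent.

Let $D_\eta=\operatorname{diag}(\eta^{r-1}I,\dots,\eta I,I)$, the usual scaling for a perturbed Jordan block, and set $K(x)=D_\eta(I-\epsilon R(x))$. Conjugation by $D_\eta$ multiplies block $(i,j)$ by $\eta^{j-i}$. The strictly upper part becomes $O(\epsilon\eta)$. The remainder becomes $O(\epsilon^2\eta^{1-r})$, which is $O(\epsilon\eta)$ when $\eta\ge\epsilon^{1/r}$. \qed

\section{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}

For each state $x$, define a norm by
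\[
\cN(\theta,x)^p=\sum_{k\ge0}e^{p\delta\epsilon k/2}E_x\|\tilde\Phi_k\theta\|^p .
\]
Since $p\delta\ge1$ and $p\ge1/(C_1\epsilon)$,
\[
\|\theta\|\le\cN(\theta,x)\le C_1(1-e^{-\epsilon/2})^{-1/p}\|\theta\|\le C\|\theta\|.
\]

Let $m=\lceil T/\epsilon\rceil$ for a constant $T\ge4$, and put $y_j=\cN(Y_{jm},X_{jm})$. Let $Z=\cN(\tilde\Phi_mY_0,X_m)/y_0$, with $Z=0$ if $y_0=0$. Shifting the series that defines $\cN$ gives $E_xZ^p\le e^{-2p\delta}$. The $L^q$ hypothesis gives
\[
\|Z\wedge2\|_{L^p}\le2\|Z\|_{L^q}^{q/p}\le2\big(Ce^{-T/C_1}\big)^{q/p}.
\]
Since $q/p\ge C_1^{-2}$, we can fix $T$ so that the right side is at most $1/8$.

Over $m$ steps, the additive terms contribute a bounded amount. So $y_1\le Zy_0+\beta$ for a constant $\beta$. If $Z\ge2$, then $y_1+\beta\le Z(y_0+\beta)$. If $Z<2$, then $y_1+\beta\le(Z\wedge2)y_0+2\beta$. Consequently,
\begin{align*}
E_x(y_1+\beta)^p&\le e^{-2p\delta}(y_0+\beta)^p+(y_0/8+2\beta)^p\\
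&\le\big(e^{-2p\delta}+4^{-p}\big)(y_0+\beta)^p+(4\beta)^p\\
&\le e^{-p\delta/2}(y_0+\beta)^p+(4\beta)^p,
\end{align*}
where the last step uses $1\le p\delta\le p$. By the Markov property,
\[
E_x(y_j+\beta)^p\le e^{-jp\delta/2}(y_0+\beta)^p+3(4\beta)^p .
\]
Take $p$-th roots, and use $\|Y_k\|\le C(\|Y_{jm}\|+1)$ for $jm\le k<(j+1)m$. \qed

\section{Examples Showing That the Bounds Are Sharp}\label{app:examples}

Let $a,a_0,a_1,\dots$ be independent and uniform on $\{1,-2\}$, as in the example of \cite{SY}. The positive root of $Ee^{\kappa a}=1$ is $\log\frac{1+\sqrt5}2$. This is the value of $\kappa^*$ in all three examples below. Put $\mu(p)=E(1+\epsilon a)^p$. For bounded $\Delta$, Taylor expansion gives
\begin{equation}\label{eq:mu}
\mu(p)=1-\kappa^*\Delta\,E[ae^{\kappa^*a}]-\tfrac12\kappa^*\epsilon\,E[a^2e^{\kappa^*a}]+O(\Delta^2+\epsilon^2),
\end{equation}
and both expectations are positive.

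\paragraph{The additive constant.} Take $d=1$ and $A(X_k)=a_k$. The critical order solves $\mu(p)=1$. By \eqref{eq:mu}, it equals $\kappa^*/\epsilon+c+o(1)$ with $c>0$. So the error $O(1)$ cannot be replaced by $o(1)$.

\paragraph{The factor $\Delta^{1-r}$.} Let $U$ be the $r\times r$ matrix with ones on the superdiagonal and zeros elsewhere. Take $A(X_k)=a_kI+U$ and $b=0$. The $(1,r)$ entry of $\Phi_k$ is at least $c\binom k{r-1}\epsilon^{r-1}\prod_{j<k}(1+\epsilon a_j)$. Let $C_0\epsilon\le\Delta\le1/2$ and $k=\lceil1/(\Delta\epsilon)\rceil$. By \eqref{eq:mu}, the $L^p$ norm of this entry is at least $c\Delta^{1-r}$.

\paragraph{The window $\epsilon^{1/r}$.} Let $r\ge2$. With $e_i$ the standard basis vectors, put $V=e_re_r^\top$ and $W=e_re_1^\top$. Let $A(X_k)$ run periodically through
\[
aI,\quad U,\quad W,\quad V,\quad -W,\quad -V,
\]
with a fresh copy of $a$ in each period. This is an irreducible chain on seven states. Its cycle averages are $(aI+U)/6$, so there are $r$ blocks.

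The product over one period is $(1+\epsilon a)F$, where
\[
F=I+\epsilon U+\epsilon^2(W-V)+O(\epsilon^3)
\]
is deterministic. With $\eta=\epsilon^{1/r}$, we have $D_\eta FD_\eta^{-1}=I+\epsilon\eta(U+W+o(1))$. Since $U+W$ is a cyclic permutation matrix, $\rho(F)=1+(1+o(1))\epsilon\eta$. The critical order solves $\mu(p)\rho(F)^p=1$. By \eqref{eq:mu}, this happens at $\Delta=(c+o(1))\epsilon^{1/r}$ with $c>0$.

\section{The Case $\kappa^*=\infty$}\label{app:infinite}

\begin{proposition}
Let the chain be finite and irreducible, and let $\kappa^*=\infty$. Then $\sup_k\|\Theta_k\|_{L^p}<\infty$ for all $2\le p\le c/(\epsilon\omega)$.
\end{proposition}

\begin{proof}
Fix a block $i$. The system $\dot\theta\in\{B_{ii}\theta:B\in\cC\}$ has growth rate at most $\chi(\kappa)+\bar L/\kappa$ for every $\kappa$, hence at most $0$. Apply Barabanov's theorem after a shift by a multiple of $I$. This gives a norm in which $e^{tB_{ii}}$ is nonexpansive for all $t\ge0$ and $B\in\cC$.

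Erase the cycles of $(X_0,\dots,X_k)$ as they appear, and let $R_k$ be the sum of $A^i$ along the remaining path. Then $\|R_k\|\le C$. The matrix $R_k+A^i(X_k)-R_{k+1}$ is either zero or a cycle sum, so
\[
e^{-\epsilon R_{k+1}}\big(I+\epsilon A^i(X_k)\big)e^{\epsilon R_k}=e^{\epsilon(R_k+A^i(X_k)-R_{k+1})}+O(\epsilon^2)
\]
has induced norm at most $1+C\epsilon^2$. In the notation of the proof of Theorem~\ref{thm:main}, it follows that $\|\Psi_k\|\le Ce^{C\epsilon^2k}$ on every sample path.

Let $p\ge q=\kappa_0/\epsilon$. Interpolating with Lemma~\ref{lem:low} gives $\|\Psi_k\|_{L^p}\le Ce^{(-cq/p+C\epsilon)\epsilon k}$. The implication \eqref{eq:perturb} does not use $\kappa^*<\infty$. With $\eta=\omega$, it shows that $\|\Phi_k\|_{L^p}$ decays geometrically whenever $q/p\ge C\omega$. Unrolling \eqref{eq:sa} completes the proof.
\end{proof}

For regular instances, the order $\epsilon^{-2}$ is attained. In the plane, let $A(X_k)$ be independently equal to $-I$ or to the rotation by $\pi/2$, with equal probabilities. Every control has $\|G_T\|\le1$, so $\kappa^*=\infty$. Each step after the first multiplies $E_x\|\Phi_k\theta\|^p$ by $\frac12(1-\epsilon)^p+\frac12(1+\epsilon^2)^{p/2}$. This factor crosses $1$ at $p\sim2\epsilon^{-2}\log2$.

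\end{document}
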